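# A Direct Proof of the Coderivative Condition for Hölder Metric Subregularity in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mordukhovich showed that a neighborhood coderivative condition ensures metric $q$-subregularity, $q\in(0,1]$, of closed-graph multifunctions between Asplund spaces and bounds the subregularity modulus. We give a short proof of this theorem in full generality. It uses only Ekeland's principle, the sum rule of convex analysis, and the differentiability of convex functions that defines Asplund spaces. The fuzzy sum rule, on which the earlier proofs rest, is not assumed. The required normals to the graph are constructed by iterating one elementary inequality on nested balls.

## 1 Introduction

Let $F\colon X\rightrightarrows Y$ be a multifunction between Banach spaces, and let $q\in(0,1]$. One calls $F$ *metrically $q$-subregular* at $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $c,\delta>0$,

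$$d\big(x;F^{-1}(\bar y)\big)\le c\,d\big(\bar y;F(x)\big)^q\quad\text{whenever }\ \|x-\bar x\|<\delta. \tag{1.1}$$

The infimum of such constants $c$ is denoted by $\operatorname{subreg}^qF(\bar x,\bar y)$. The central result of Li and Mordukhovich [13, Theorem 3.3] bounds this modulus in terms of regular coderivatives near $(\bar x,\bar y)$, provided that $X$ and $Y$ are Asplund and $\operatorname{gph}F$ is closed. The other sufficient conditions in [13] come from that theorem or from its proof.

The proof in [13] combines Ekeland's principle in a varying product norm, Fabian's fuzzy sum rule [6], and a subdifferential chain rule. Kruger [11, 12] later derived conditions of this type from a theory of slopes, and Cuong and Kruger [2] gave a concise unified treatment through error bounds. In all these works the Asplund property enters through the fuzzy sum rule, which is the deepest ingredient. The proofs of that rule known to us use a separable reduction, a smooth renorming of the resulting subspace, and a variational argument such as the Borwein–Preiss principle [1]; see [3, 6, 8] and [15, Chapter 2].

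Our aim is to prove [13, Theorem 3.3] without this machinery. There are two simplifications. First, differentiating a single sublinear function gives a functional that almost supports a given set on a small ball. Repeating this step on nested balls gives an exact regular normal, directly in the original space. Second, the restrictions that the theorem places on points of the graph hold throughout one open sublevel set, and the power $t^q$ may be replaced by its tangent line. Hence we need no varying norms, no chain rule, and no comparison of convergence rates.

Section 2 lists the classical facts that we use. Section 3 constructs regular normals. Section 4 proves the theorem and compares the argument with the earlier ones.

All spaces are real. We write $B(z,r)$ and $\overline B(z,r)$ for open and closed balls, and put $\inf\emptyset:=\infty$ and $1/\infty:=0$. The product $X\times Y$ carries the sum norm, so its dual carries the maximum norm.

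## 2 Preliminaries from Convex and Variational Analysis

Given a subset $\Omega$ of a Banach space $Z$ and $z\in\Omega$, the *regular normal cone* $\widehat N(z;\Omega)$ consists of those $z^*\in Z^*$ such that, for every $\gamma>0$,

$$\langle z^*,u-z\rangle\le\gamma\|u-z\|\quad\text{for all }u\in\Omega\text{ sufficiently close to }z.$$

The *regular coderivative* of $F$ at $(x,y)\in\operatorname{gph}F$ is

$$\widehat D^*F(x,y)(y^*):=\big\{x^*\in X^*\,\big|\,(x^*,-y^*)\in\widehat N\big((x,y);\operatorname{gph}F\big)\big\}.$$

The symbol $\partial$ always means the subdifferential of convex analysis. The subdifferential of the norm of $Y$ at $y\ne0$ is

$$J(y):=\{y^*\in Y^*\mid\|y^*\|=1,\ \langle y^*,y\rangle=\|y\|\}.$$

A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. A classical equivalent description, used in [13], is that its separable subspaces have separable duals [16, Theorem 2.34]. In particular, the product of two Asplund spaces is Asplund.

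We use two more textbook facts, valid in any Banach space $Z$; see [4, 16].

**Ekeland's principle.** *Let $M\subset Z$ be closed, let $f\colon M\to\mathbb R$ be continuous and bounded below, and let $u_0\in M$ and $\eta>0$. Then there is $\hat u\in M$ that minimizes $f+\eta\|\cdot-\hat u\|$ over $M$ and satisfies $f(\hat u)\le f(u_0)$ and $\eta\|\hat u-u_0\|\le f(u_0)-\inf_Mf$.*

**Convex sum rule.** *If $f_1,f_2\colon Z\to\mathbb R$ are convex and continuous, then $\partial(f_1+f_2)(z)=\partial f_1(z)+\partial f_2(z)$ for all $z\in Z$.*

## 3 Regular Normals via Approximate Separation

In this section $Z$ is an Asplund space. That assumption enters only through the first lemma. Its proof adapts the argument of almost maximal slope known from the $\epsilon$-Fréchet differentiability of Lipschitz functions; see Fabian and Preiss [9] and also [7, 14]. The idea of differentiating a marginal function appears already in Ekeland and Lebourg [5].

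**Lemma 3.1 (approximate separation on a small ball).** *Let $\Omega\subset Z$ be nonempty, let $g\colon Z\to\mathbb R$ be Lipschitz on $Z$ and bounded below on $\Omega$, and let $\delta>0$. Then there are $z\in\Omega$, $w\in B(z,\delta)$, $p\in Z^*$, and $r\in(0,\delta)$ such that $g(z)<\inf_\Omega g+\delta$ and*

**(a)** $\langle p,u-z\rangle\ge-\delta r$ *for all* $u\in\Omega\cap\overline B(z,r)$;

**(b)** $g(w+h)-g(w)\ge\langle p,h\rangle-\delta r$ *for all* $h\in\overline B(0,r)$;

**(c)** $g(w+u-z)-g(w)\ge-\delta r$ *for all* $u\in\Omega$.

**Proof.** Let $L\ge1$ be a Lipschitz constant of $g$, put $U:=B(0,\delta/(4L))$, and define on $Z$ the functions

$$\varphi(x):=\inf_{u\in\Omega}g(u+x),\qquad \sigma(v):=\sup_{a\in U}\ \limsup_{x\to a,\ t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}{t}.$$

Then $\varphi$ is finite and $L$-Lipschitz. Each upper limit (Clarke's directional derivative) is sublinear in $v$ and bounded by $L\|v\|$, so $\sigma$ is sublinear and continuous. Integrating the derivative of $\varphi$ along a segment gives

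$$\varphi(b)-\varphi(a)\le\sigma(b-a)\quad\text{for all }a,b\in U. \tag{3.1}$$

Since $Z$ is Asplund, $\sigma$ has a Fréchet derivative $p$ at some point $v$. Choose $s\in(0,1)$ with

$$\sigma(v-k)\le\sigma(v)-\langle p,k\rangle+\delta s/3\quad\text{whenever }\|k\|\le s. \tag{3.2}$$

By the definition of $\sigma(v)$, there are $x\in U$ and $0<t<\min\{1,\delta\}$ such that $x+tv\in U$, $\overline B(x,t)\subset U$, and

$$\varphi(x+tv)\ge\varphi(x)+t\big(\sigma(v)-\delta s/3\big). \tag{3.3}$$

Put $r:=ts$, pick $z\in\Omega$ with $g(z+x)\le\varphi(x)+\delta r/3$, and let $w:=z+x$. Then $\|w-z\|<\delta$ and

$$g(z)\le\varphi(0)+2L\|x\|+\delta r/3<\inf_\Omega g+\delta.$$

For $u\in\Omega$ and $\|h\|\le r$, estimates (3.1)–(3.3) yield

$$\begin{aligned}
g(u+x+h)\ge\varphi(x+h)&\ge\varphi(x+tv)-t\sigma(v-h/t)\\
&\ge\varphi(x)+\langle p,h\rangle-2\delta r/3\\
&\ge g(w)+\langle p,h\rangle-\delta r.
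\end{aligned}$$

The choices $h=z-u$, $u=z$, and $h=0$ give (a), (b), and (c), respectively. $\square$

Property (a) says that $-p$ is almost normal to $\Omega$ at the single scale $r$. We now iterate the lemma to reach all scales. Property (b) makes the functionals converge, while (c) controls the region between consecutive balls.

**Lemma 3.2 (from approximate supports to regular normals).** *Let $\Omega\subset Z$ be closed. Suppose that $z_0\in\Omega$, $p_0\in Z^*$, $r_0>0$, and $\epsilon\in(0,\frac14]$ satisfy*

$$\langle p_0,u-z_0\rangle\ge-\epsilon^2r_0\quad\text{for all }u\in\Omega\cap\overline B(z_0,r_0).$$

*Then there are $z\in\Omega\cap\overline B(z_0,r_0)$ and $p\in Z^*$ with $-p\in\widehat N(z;\Omega)$ and $\|p-p_0\|\le4\epsilon$.*

**Proof.** Put $\epsilon_n:=2^{-n}\epsilon$. Suppose that $z_n\in\Omega$, $p_n\in Z^*$, and $B_n:=\overline B(z_n,r_n)$ satisfy

$$\langle p_n,u-z_n\rangle\ge-\epsilon_n^2r_n\quad\text{for all }u\in\Omega\cap B_n, \tag{3.4}$$

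as they do for $n=0$. Obtain $z_{n+1},p_{n+1},r_{n+1}$ by applying Lemma 3.1 to the set $\Omega\cap B_n$ with

$$g(u):=\langle p_n,u-z_n\rangle+\epsilon_n\|u-z_n\|,\qquad\delta:=\epsilon_{n+1}^2\min\{1,r_n\}.$$

Since $g(z_{n+1})<g(z_n)+\delta\le\epsilon_n^2r_n$, inequality (3.4) gives $\|z_{n+1}-z_n\|\le2\epsilon_nr_n$. Also $r_{n+1}\le\epsilon_nr_n$, and so

$$B_{n+1}\subset\overline B(z_n,3\epsilon_nr_n)\subset\operatorname{int}B_n. \tag{3.5}$$

Thus (a) gives (3.4) for $n+1$, and the construction continues. Since $g(w+h)-g(w)\le\langle p_n,h\rangle+\epsilon_n\|h\|$ for all $w,h\in Z$, and $\delta\le\epsilon_n$, properties (b) and (c) give, respectively,

$$\|p_{n+1}-p_n\|\le2\epsilon_n, \tag{3.6}$$

$$\langle p_n,u-z_{n+1}\rangle\ge-2\epsilon_n\|u-z_{n+1}\|\quad\text{for all }u\in\Omega\cap(B_n\setminus B_{n+1}). \tag{3.7}$$

By (3.5), the balls $B_n$ shrink to a point $z\in\Omega$, each of them is a neighborhood of $z$, and $\|z-z_n\|\le3\epsilon_nr_n$. By (3.6), $p_n$ converges to some $p$ with $\|p-p_n\|\le4\epsilon_n$ for all $n$.

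It remains to check normality. Fix $m$ and let $u\in\Omega\cap B_m$ with $u\ne z$. Then $u\in B_n\setminus B_{n+1}$ for some $n\ge m$. For $t:=\|u-z_{n+1}\|>r_{n+1}$ we have $\|z-z_{n+1}\|\le2\epsilon_nt\le t/2$, and hence $t\le2\|u-z\|$. By (3.7),

$$\begin{aligned}
\langle p,u-z\rangle&=\langle p_n,u-z_{n+1}\rangle+\langle p-p_n,u-z_{n+1}\rangle+\langle p,z_{n+1}-z\rangle\\
&\ge-(6+2\|p\|)\epsilon_nt\\
&\ge-(12+4\|p\|)\epsilon_m\|u-z\|.
\end{aligned}$$

As $\epsilon_m\to0$, this shows that $-p\in\widehat N(z;\Omega)$. $\square$

**Corollary 3.3 (approximate Fermat rule).** *Let $\Omega\subset Z$ be nonempty and closed, and let $g\colon Z\to\mathbb R$ be a convex Lipschitz function bounded below on $\Omega$. Then there are sequences $z_k\in\Omega$, $w_k\in Z$, $z_k^*\in\widehat N(z_k;\Omega)$, and $w_k^*\in\partial g(w_k)$ such that*

$$g(z_k)\to\inf_\Omega g,\qquad\|w_k-z_k\|\to0,\qquad\|w_k^*+z_k^*\|\to0.$$

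**Proof.** Given $\epsilon\in(0,\frac14]$, take $z_0,w_0,p_0,r$ from Lemma 3.1 with $\delta=\epsilon^2$. By (a) and Lemma 3.2, there are $z\in\Omega\cap\overline B(z_0,r)$ and $z^*\in\widehat N(z;\Omega)$ with $\|z^*+p_0\|\le4\epsilon$.

The subgradient comes from the usual Brøndsted–Rockafellar argument. By (b), the point $w_0$ minimizes $g-p_0$ over $\overline B(w_0,r)$ up to $\epsilon^2r$. Ekeland's principle gives $w$ with $\|w-w_0\|\le\epsilon r<r$ that minimizes $g-p_0+\epsilon\|\cdot-w\|$ over this ball, and hence over $Z$ by convexity. The convex sum rule yields $w^*\in\partial g(w)$ with $\|w^*-p_0\|\le\epsilon$.

Thus $\|w^*+z^*\|\le5\epsilon$, $\|w-z\|\le3\epsilon^2$, and $g(z)\le\inf_\Omega g+(1+L)\epsilon^2$, where $L$ is a Lipschitz constant of $g$. Let $\epsilon\downarrow0$. $\square$

## 4 Neighborhood Coderivative Condition for q-Subregularity

The condition is expressed through the following objects, introduced in [13].

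**Definition 4.1 (enlarged $q$-duality mapping and coderivative constant).** *For $y\in Y\setminus\{0\}$ and $\epsilon>0$, put $J^q(y):=q\|y\|^{q-1}J(y)$ and*

$$J^q_\epsilon(y):=\Big\{\frac{y^*}{\|y^*\|}\ \Big|\ y^*\ne0,\ \ \|y^*-v^*\|\le\epsilon\ \text{ for some }v^*\in J^q(y)\Big\}.$$

*Given $(\bar x,\bar y)\in\operatorname{gph}F$, let $\alpha_\epsilon$ be the infimum of $q\|x^*\|\cdot\|y'-\bar y\|^{q-1}$ over all $x,y,y',x^*$ satisfying*

$$x\in B(\bar x,\epsilon)\setminus F^{-1}(\bar y),\qquad y\in F(x)\cap B\big(\bar y,\min\{\epsilon,\|x-\bar x\|^{1/2}\}\big), \tag{4.1}$$

$$y'\in B\big(y,\|x-\bar x\|^{1/q}\big)\setminus\{\bar y\},\qquad x^*\in\widehat D^*F(x,y)\big(J^q_\epsilon(y'-\bar y)\big). \tag{4.2}$$

*Finally, put $\alpha:=\sup_{\epsilon>0}\alpha_\epsilon\in[0,\infty]$.*

We can now prove [13, Theorem 3.3].

**Theorem 4.2 (coderivative condition for $q$-subregularity with modulus estimate).** *Let $X$ and $Y$ be Asplund, let $F\colon X\rightrightarrows Y$ have closed graph, let $(\bar x,\bar y)\in\operatorname{gph}F$, and let $q\in(0,1]$. If $\alpha>0$, then for every $c>\alpha^{-1}$ there is $\delta>0$ such that (1.1) holds. Thus $F$ is metrically $q$-subregular at $(\bar x,\bar y)$ with*

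$$\operatorname{subreg}^qF(\bar x,\bar y)\le\alpha^{-1},$$

*and one may take $c=2/\alpha$ when $\alpha$ is finite.*

**Proof.** Translate so that $(\bar x,\bar y)=(0,0)$, and put $S:=F^{-1}(0)$ and $\rho:=1/c<\alpha$. Fix $\epsilon>0$ with $\alpha_\epsilon>\rho$. Since $1/q\ge1$, we can choose $\delta>0$ with $2\delta\le\min\{1,\epsilon\}$ and

$$(\rho t)^{1/q}\le\min\{\epsilon,t^{1/2}\}\quad\text{for all }t\in[0,2\delta].$$

Suppose that (1.1) fails. Then $\|y_0\|^q<\rho\,d(x_0;S)$ for some $(x_0,y_0)\in\operatorname{gph}F$ with $\|x_0\|<\delta$.

**(i) Localizing in an open set.** Define

$$\theta(x,y):=\|y\|^q+\rho\|x-x_0\|,\qquad W:=\{(x,y)\mid\theta(x,y)<\rho\,d(x_0;S)\}.$$

The set $W$ is open and contains $(x_0,y_0)$. Since $0\in S$, the triangle inequality gives

$$\|x\|<2\delta\quad\text{and}\quad\|y\|^q<\rho\,d(x;S)\le\rho\|x\|\qquad\text{for all }(x,y)\in W.$$

By the choice of $\delta$, every point of $W\cap\operatorname{gph}F$ satisfies (4.1).

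**(ii) Passing to a convex function.** Fix $0<\eta<\frac14\min\{\epsilon,q\}$. Ekeland's principle, started at $(x_0,y_0)$, gives $\hat z=(a,b)\in W\cap\operatorname{gph}F$ that minimizes $\theta+\eta\|\cdot-\hat z\|$ over $\operatorname{gph}F$. By (4.1) we have $a\notin S$, so $a\ne0$ and $0<\|b\|<1$. Put $\lambda:=q\|b\|^{q-1}\ge q$ and consider the convex Lipschitz function

$$g(z):=\lambda\|y\|+\rho\|x-x_0\|+2\eta\|z-\hat z\|,\qquad z=(x,y).$$

Concavity of $t^q$ gives $\|y\|^q-\|b\|^q\le\lambda(\|y\|-\|b\|)$. Therefore

$$g(z)-g(\hat z)\ge\theta(z)-\theta(\hat z)+2\eta\|z-\hat z\|\ge\eta\|z-\hat z\|\quad\text{for all }z\in\operatorname{gph}F. \tag{4.3}$$

**(iii) Estimating the coderivative.** Apply Corollary 3.3 to $g$ and $\Omega=\operatorname{gph}F$. By (4.3), both $z_k$ and $w_k$ converge to $\hat z$. Fix a large $k$ and write $z_k=(x,y)$, $w_k=(x',y')$, and $z_k^*=(x^*,-y^*)$. Since $W$ is open and $a,b$ are nonzero, we may assume that

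$$(x,y)\in W,\qquad y'\ne0,\qquad\|y'-y\|<\|x\|^{1/q},\qquad\|w_k^*+z_k^*\|\le\eta,$$

and that $\lambda':=q\|y'\|^{q-1}$ satisfies $|\lambda'-\lambda|\le\eta$. The convex sum rule for $\partial g(w_k)$ provides $j\in J(y')$ with

$$\|x^*\|\le\rho+3\eta,\qquad\|y^*-\lambda j\|\le3\eta. \tag{4.4}$$

Hence $\|y^*\|\ge\lambda-3\eta>0$ and $\|y^*-\lambda'j\|\le4\eta<\epsilon$, which gives $y^*/\|y^*\|\in J^q_\epsilon(y')$. Since regular normals form a cone, the quadruple $x,\,y,\,y',\,x^*/\|y^*\|$ satisfies (4.1) and (4.2). Using $\lambda\ge q$, we obtain

$$\alpha_\epsilon\le\frac{\lambda'\|x^*\|}{\|y^*\|}\le\frac{\lambda+\eta}{\lambda-3\eta}(\rho+3\eta)\le\frac{q+\eta}{q-3\eta}(\rho+3\eta).$$

Letting $\eta\downarrow0$ yields $\alpha_\epsilon\le\rho$, contrary to the choice of $\epsilon$. $\square$

**Remark 4.3 (the case of infinite $\alpha$).** If $\alpha=\infty$, the theorem gives (1.1) for every $c>0$. The constant $2/\alpha$ in [13, Theorem 3.3] must be understood for finite $\alpha$. Indeed, the identity on $\mathbb R$ with $q=\frac12$ has $\alpha=\infty$ at the origin, while (1.1) fails for $c=0$.

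**Remark 4.4 (smooth range spaces).** Suppose in addition that the norm of $Y$ is Fréchet differentiable off the origin. Then Theorem 4.2 remains true when $y'=y$ is imposed in the definition of $\alpha_\epsilon$. This is [13, Theorem 5.1], with $Y$ carrying its smooth norm. To see it, recall that $J$ is then single-valued and norm continuous off the origin [16, Chapter 2]. In step (iii), both $J^q(y)$ and $\lambda J(y')$ tend to $J^q(b)$ as $k\to\infty$, so we may assume that $\|J^q(y)-\lambda j\|\le\eta$. It follows that $q\|y\|^{q-1}\le\lambda+\eta$ and, by (4.4), that $\|y^*-J^q(y)\|\le4\eta$. The proof ends as before with $y$ in place of $y'$.

**Remark 4.5 (comparison with earlier proofs).**

**(i)** Applying Ekeland's principle at a point where the desired estimate fails is standard; see Ioffe [10] and also [11, 13]. An inequality of the type $\|y\|^q<\rho\,d(x;S)$ appears in [2, Proposition 3.1]. Here the open set $W$ replaces the rate estimates (3.7) and (3.9)–(3.12) of [13]. The term $\rho\|x-x_0\|$ replaces the parametric product norms of [11, 12, 13], and the tangent inequality replaces the chain rule. If the fuzzy sum rule is granted, as it is in those papers, one application at $\hat z$ supplies the elements used in step (iii). The three steps above are then the entire proof.

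**(ii)** Section 3 removes the need to grant that rule. The statement of Corollary 3.3 is known, since it follows from [6] and Ekeland's principle. Lemma 3.2 is a nonconvex result of Bishop–Phelps type, and related results are proved in [8] by separable reduction. Iteration from approximate to exact derivatives also occurs in the much harder differentiability theorem treated in [14]. What we have not found in the literature is the nested-ball proof of Lemma 3.2. It obtains exact regular normals from the differentiability of convex functions without separable reduction, renorming, or a smooth variational principle.
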